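# Robust Estimation of Normal Location and Scatter with Missing Data: A Polynomial Time Estimator and an NP-Hardness Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With complete data, normal location and scatter can be estimated in polynomial time despite a small fraction $\varepsilon$ of outliers, with an affine invariant error that is free of the dimension. We ask whether this remains true when entries are *missing completely at random*. The error is measured in Mahalanobis units on the observed coordinates, truncated at one, and averaged over the missingness patterns. The answer depends on how the outliers are spread over the patterns.

Suppose first that the contamination rate is at most $\varepsilon$ within every pattern, with $\varepsilon$ below an absolute constant. We construct an estimator with error $O(\varepsilon\log(1/\varepsilon))$, uniformly in the dimension, the correlation structure and the unknown pattern distribution. Its sample size and running time are polynomials, of high degree, in the dimension, $1/\varepsilon$ and the logarithm of a known bound on the parameters.

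Suppose instead that only the overall rate is at most $\varepsilon$. Exhaustive search still attains error $O(\varepsilon)$. However, unless NP = RP, no polynomial time estimator can guarantee a bounded error on even a fixed fraction of the patterns. This holds for every fixed $\varepsilon>0$, with known scatter, and with entries missing independently at any fixed rate.

## 1 Introduction

Danilov, Yohai and Zamar (2012) introduced generalized S-estimators (GSE) for data that are both contaminated and incomplete. They sought a procedure that uses the incomplete cases, tolerates more than the fraction $1/(p+1)$ of outliers allowed by M-estimators in dimension $p$, and can be computed. Missingness destroys affine equivariance, so they also looked for stable performance across correlation structures. They proved that GSE is consistent and studied its robustness by simulation. Their stable version starts from a subsampling search, which needs exponentially many subsamples in $p$ to find a clean one. Each fast start that they tried performed poorly for some correlation structures. It is natural to ask whether any estimator can meet all these requirements.

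For complete data, the work begun by Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016) gives polynomial time estimators of normal location and scatter with affine invariant error $O(\varepsilon\log(1/\varepsilon))$. See Diakonikolas and Kane (2023).

Less is known for incomplete data. Hu and Reingold (2021) obtain dimension-free Euclidean bounds for location. They leave open both a better treatment of correlated coordinates and the estimation of scatter. Ma et al. (2024) and Caramanis, Kalavasis and Kouridakis (2026) also estimate location in Euclidean distance. Converting such bounds to Mahalanobis units costs a power of the condition number. Verchand et al. (2026) treat scatter under a restricted form of contamination and a bounded number of patterns. Bhattacharyya et al. (2025) treat censored data without outliers, with a sample size polynomial in the condition number.

In this paper we answer the question at the normal model. Theorem 1 concerns contamination whose rate is at most a small $\varepsilon$ in every pattern. This includes the usual setting in which a contaminated sample loses entries completely at random. We define a *pattern-balanced estimator* (PBE) which attains the complete data order $\varepsilon\log(1/\varepsilon)$ in polynomial time, for an error averaged over the patterns. Nothing is assumed about the pattern distribution. There may be no complete cases, and no pattern need occur twice. The condition number affects only the cost, and only through its logarithm.

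Theorems 2 and 3 concern outliers that may concentrate on some patterns. This does not change the statistically attainable order of the error. It does make robust estimation of location NP-hard, at any fixed positive rates of contamination and missingness. Thus outliers and missing entries, each tractable alone, are intractable together. The earlier hardness results of Bernholt (2006) and Hardt and Moitra (2013) concern particular estimators or worst-case point sets. Theorem 3 applies to every polynomial time estimator at the normal model. The contrast between Theorems 1 and 3 resembles that between bounded and adversarial label noise in classification (Diakonikolas, Gouleakis and Tzamos, 2019; Guruswami and Raghavendra, 2009).

Several ingredients are borrowed. Spectral constraints that force weights to preserve the design were introduced for regression by Chen et al. (2021). Repeatedly shrinking an upper bound on the scatter is used by Cheng et al. (2019). Our removal of leverage points follows Dunagan and Vempala (2004). The new step is an overidentified estimating equation that controls a fourth moment of the error across patterns. This keeps errors from accumulating over the iterations.

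The hardness proof starts from the reduction of set cover to linear equations of Arora et al. (1997). It uses additive secret sharing and a device in the spirit of Chen and Freedman (2011). The new step there is to make independent deletions conceal the unknown solution, so that samples can be simulated without knowing it.

These are results on what can be computed. The constants and exponents of PBE are far too large for practical use, and we do not treat general elliptical models.

The rest of the paper has the following plan. Section 2 gives the models and the loss. Section 3 defines PBE and Section 4 bounds its error. Section 5 treats outliers that concentrate on some patterns. The proofs are in the Supplemental Material.

## 2 Notation

A pattern $\mathbf u\in\{0,1\}^p$ marks the observed coordinates. We write $\mathbf x^{(\mathbf u)}$ and $\Sigma^{(\mathbf u)}$ for the corresponding subvector and submatrix. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$. The symbol $\preceq$ is the positive semidefinite order and TV is total variation distance. The letter $C$ denotes absolute constants.

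For $\theta=(\mathbf m,\Sigma)$ let $N_\theta^{(\mathbf u)}=N(\mathbf m^{(\mathbf u)},\Sigma^{(\mathbf u)})$. The true parameter $\theta_0=(\mathbf m_0,\Sigma_0)$ belongs to
$$\Theta(\kappa)=\{\theta:\ \|\mathbf m\|^2\le\kappa,\ \ \kappa^{-1}I\preceq\Sigma\preceq\kappa I\},$$
where $\kappa\ge2$ is known.

The cases $(\mathbf u_i,\mathbf x_i^{(\mathbf u_i)})$, $1\le i\le n$, are i.i.d. with law $P$. The pattern has law $G$, and given $\mathbf u$ the observed part has law $P_{\mathbf u}$. We consider the neighborhoods
$$\mathcal U_\varepsilon(\theta_0,G)=\{P:\ \mathrm{TV}(P_{\mathbf u},N_{\theta_0}^{(\mathbf u)})\le\varepsilon\ \text{ for all }\mathbf u\},$$
$$\mathcal V_\varepsilon(\theta_0,G)=\{P:\ E_G\,\mathrm{TV}(P_{\mathbf u},N_{\theta_0}^{(\mathbf u)})\le\varepsilon\}.$$
If $\mathbf x$ has law $(1-\varepsilon)N(\mathbf m_0,\Sigma_0)+\varepsilon H$, with $H$ arbitrary, and $\mathbf u$ is independent of $\mathbf x$, then $P\in\mathcal U_\varepsilon$. The law $H$ may even depend on $\mathbf u$. A sample from a law in $\mathcal V_\varepsilon$ arises from a clean incomplete sample by changing the observed values in an expected fraction at most $\varepsilon$ of the cases.

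The error on the pattern $\mathbf u$ is
$$D_{\mathbf u}(\theta,\theta_0)=\big\|(\Sigma_0^{(\mathbf u)})^{-1/2}(\mathbf m-\mathbf m_0)^{(\mathbf u)}\big\|+\big\|(\Sigma_0^{(\mathbf u)})^{-1/2}\Sigma^{(\mathbf u)}(\Sigma_0^{(\mathbf u)})^{-1/2}-I\big\|,$$
with $D_{\mathbf 0}=0$. Our loss is
$$D_G(\theta,\theta_0)=E_G\min\{1,D_{\mathbf u}(\theta,\theta_0)\}.$$
It is equivalent to the total variation distance between the two laws of an incomplete case, because
$$C^{-1}\min\{1,D_{\mathbf u}\}\le \mathrm{TV}(N_\theta^{(\mathbf u)},N_{\theta_0}^{(\mathbf u)})\le C\min\{1,D_{\mathbf u}\}.\tag{1}$$
The upper bound follows from Pinsker's inequality. For the lower bound see Arbas, Ashtiani and Liaw (2023).

The quantity $D_{\mathbf u}$ governs the accuracy of the partial Mahalanobis distances used to flag outliers. Some restriction to observed coordinates is unavoidable. For example, an almost exact linear relation among all $p$ variables can be measured only in complete cases, and these may be exponentially rare.

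## 3 Pattern-Balanced Estimators for Missing Data

### 3.1 Standardized Residuals

We add a coordinate, numbered $0$, which equals one and is always observed. Put $\tilde{\mathbf x}=(1,\mathbf x')'$ and represent $\theta$ by
$$\Gamma(\theta)=\begin{pmatrix}1&\mathbf m'\\ \mathbf m&\Sigma+\mathbf m\mathbf m'\end{pmatrix},\qquad \Gamma_*=\Gamma(\theta_0).$$

The algorithm keeps a current estimate $\Gamma\succeq0$ and a positive definite scaling matrix $\Omega$, both with $(0,0)$ entry one. For a symmetric matrix $B$ of order $p+1$ define
$$L_iB=(\Omega^{(\mathbf u_i)})^{-1/2}B^{(\mathbf u_i)}(\Omega^{(\mathbf u_i)})^{-1/2},\qquad Z_i=L_i(\tilde{\mathbf x}_i\tilde{\mathbf x}_i'-\Gamma).$$
The residual $Z_i$ involves only observed entries. With $\gamma$ denoting column $0$ of $\Gamma$, set
$$a_B(i)=\|L_iB\|^2,\qquad \xi_B(i)=\langle Z_i,L_iB\rangle,$$
$$v_B(i)=2\,\mathrm{tr}\{((L_i\Gamma)(L_iB))^2\}-2\langle L_i(\gamma\gamma'),L_iB\rangle^2 .$$
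Here $v_B(i)$ is the variance of $\xi_B(i)$ at the normal law represented by $\Gamma$.

Pad $(\Omega^{(\mathbf u_i)})^{-1}$ with zeros to order $p+1$. Let $\psi_i$ be the vector of all $(p+1)^4$ products of two of its entries. Let $\mathcal F$ be the space of functions $\varphi(i)=\mathbf c'\psi_i$. Notice that $a_B\in\mathcal F$ for every $B$.

The algorithm also keeps a set $R\subset\{1,\dots,n\}$ of retained cases. For a function $f$ on $R$ write
$$M[f]=\frac1n\sum_{i\in R}f(i),\qquad \|f\|_r=M[|f|^r]^{1/r}.$$

### 3.2 Definition of PBE

Let $\delta\in(0,1)$ be the permitted failure probability. We take $1/\varepsilon$ and $\kappa$ to be integers, which loses no generality. Put
$$s=\lceil p+1/\varepsilon+1/\delta+\log\kappa\rceil,\qquad T=s^2,\qquad \Lambda=s^{19},\qquad n=s^{100},$$
$$\ell=\lceil\log(1/\varepsilon)\rceil,\qquad \rho=10^4C_0\,\varepsilon\ell,\qquad \sigma=C_0(2\rho+\varepsilon\ell^2),$$
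where $C_0$ is the absolute constant of Lemma 3. We have not optimized the exponents.

The observed entries are first clipped to $[-2^T,2^T]$ and rounded to multiples of $2^{-s^3}$. We start with $R=\{1,\dots,n\}$ and
$$\Gamma_0=\mathrm{diag}(1,0,\dots,0),\qquad \Omega_0=\mathrm{diag}(1,\,4p\kappa\varepsilon^{-2}I_p).$$
For $t=0,\dots,T-1$ the following steps are performed with $(\Gamma,\Omega)=(\Gamma_t,\Omega_t)$.

1. **Trimming.** While some $i\in R$ satisfies $\varphi(i)^2>\Lambda M[\varphi^2]$ for some $\varphi\in\mathcal F$, delete the first such $i$ from $R$.

2. **Weighting.** Find $w:R\to[0,1]$ and $h:R\to[0,\infty)$ with $\|h\|_2\le2\sigma$ such that, for all $\varphi\in\mathcal F$ and all $B$,
$$M[(1-w)f]\le3\varepsilon M[f]\quad\text{for } f=\varphi^2\text{ and }f=a_B,\tag{2}$$
$$M[w\xi_B^2]\le M[v_B]+M[ha_B].\tag{3}$$

3. **Fitting.** Find $\Gamma^+$ with $\Gamma^+_{00}=1$ and $0\preceq\Gamma^+\preceq4\kappa I$, and $g:R\to[0,\infty)$ with $\|g\|_2\le6\sigma$, such that, for all $\varphi\in\mathcal F$ and all $B$,
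$$\big|M[\varphi\,\langle wZ-L(\Gamma^+-\Gamma),LB\rangle]\big|\le5\|\varphi\|_2\,(\varepsilon M[ga_B])^{1/2}.\tag{4}$$

4. **Updating.** Let $\chi=(p+1)2^{-2T}$. Round the entries of $(1-\chi)\Gamma^++\chi I$ to the nearest multiples of $2^{-2T}$ and call the result $\Gamma_{t+1}$. Put $\Omega_{t+1}=(\Omega_t+\Gamma_{t+1})/2$.

Finally, choose $t$ to minimize the number of cases $i\le n$ that fail the test
$$\Omega_t^{(\mathbf u_i)}\preceq8\,\Gamma_{t+1}^{(\mathbf u_i)}.\tag{5}$$
PBE is the parameter $\hat\theta_n$ with $\Gamma(\hat\theta_n)=\Gamma_{t+1}$. If Step 2 or Step 3 fails, we return $(\mathbf 0,I)$.

### 3.3 The Role of the Constraints

Steps 2 and 3 are convex feasibility problems. The information about a near collinearity may lie in a few rare patterns, and (2) prevents the weights from discarding them. Condition (3) limits the variance of the weighted residuals. The unknown function $h$ allows the current fit to be poor on some patterns.

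Without $\varphi$ and $w$, and with $\Omega=\Gamma$, the left side of (4) gives the Fisher scoring equation. Imposing (4) for every $\varphi\in\mathcal F$ bounds the fourth moment of the new error across patterns. This is the moment needed to bound $\|h\|_2$ in the next iteration.

## 4 Robustness and Computing Time of PBE

The following theorem is proved in Section S.2 of the Supplemental Material.

**Theorem 1** *There are absolute constants $\varepsilon_0>0$ and $C$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $\theta_0\in\Theta(\kappa)$, let $G$ be any law on $\{0,1\}^p$, and let $P\in\mathcal U_\varepsilon(\theta_0,G)$. Take $s$ and $n$ as in Section 3.2. Then, with probability at least $1-\delta$:*

*(i) every convex program in the definition of PBE is feasible and, whichever feasible points are chosen,*
$$D_G(\hat\theta_n,\theta_0)\le C\varepsilon\log(1/\varepsilon);$$

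*(ii) PBE can be computed in a number of bit operations polynomial in $s$.*

**Remark 1** The bound is optimal up to the logarithm for every $G$ with $G(\mathbf 0)=0$, provided $\kappa\ge p+1$. Take $\Sigma_0=I+\mathbf 1\mathbf 1'$ and the two locations $\mathbf 0$ and $\varepsilon\mathbf 1$. On every nonempty pattern their Mahalanobis distance lies in $[\varepsilon/\sqrt2,\varepsilon]$. The clean law for the first location therefore belongs to both neighborhoods $\mathcal U_\varepsilon$. By the triangle inequality, every estimate has loss at least $\varepsilon/3$ at one of the two parameters.

**Remark 2** Suppose that each pair of variables is observed with probability at least $\omega$, and put $B=\hat\Sigma_n-\Sigma_0$. We have $E_G\|B^{(\mathbf u)}\|^2\ge\omega\|B\|^2$ and $\|B^{(\mathbf u)}\|\le\|B\|$. Hence $\|B^{(\mathbf u)}\|^2\ge\omega\|B\|^2/2$ with probability at least $\omega/2$. So if $D_G<\omega/2$, then
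$$\|\hat\Sigma_n-\Sigma_0\|\le(2/\omega)^{3/2}\,\|\Sigma_0\|_{\rm op}\,D_G .$$
In this case Theorem 1 also gives a dimension-free bound for the whole scatter matrix.

## 5 Outliers that Concentrate on Some Patterns

The larger neighborhood $\mathcal V_\varepsilon$ causes no statistical difficulty. The next theorem is a routine application of the minimum distance method of Yatracos (1985), included for comparison.

**Theorem 2** *Let $0<\varepsilon\le1/2$ and $n\ge C\varepsilon^{-2}\{p^2\log(p\kappa/\varepsilon)+\log(1/\delta)\}$. There is an estimator, computed by exhaustive search, such that $D_G(\hat\theta_n,\theta_0)\le C\varepsilon$ with probability at least $1-\delta$, for all $\theta_0\in\Theta(\kappa)$, all $G$ and all $P\in\mathcal V_\varepsilon(\theta_0,G)$.*

Let $G_\alpha$ be the law under which entries are missing independently with probability $\alpha$. Recall that NP = RP would mean that every problem in NP has a randomized polynomial time algorithm.

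**Theorem 3** *Fix rational numbers $\alpha,\varepsilon,\eta\in(0,1)$. Consider a randomized algorithm that receives $\Sigma_0$ and independent cases from $P$, and runs in time polynomial in $p$. Suppose that for all large $p$, all $\theta_0\in\Theta(p^{17})$ with integer entries, and all $P\in\mathcal V_\varepsilon(\theta_0,G_\alpha)$, it returns with probability at least $2/3$ a vector $\hat{\mathbf m}$ such that*
$$G_\alpha\Big\{\mathbf u:\ \big\|(\Sigma_0^{(\mathbf u)})^{-1/2}(\hat{\mathbf m}-\mathbf m_0)^{(\mathbf u)}\big\|\le p\Big\}\ge\eta .\tag{6}$$
*Then NP = RP.*

For example, take 1% of missing entries and 1% of outliers. Unless NP = RP, no polynomial time method can guarantee a Mahalanobis error of at most $p$ on even 1% of the patterns. In this sense the breakdown point attainable in polynomial time is zero over $\mathcal V_\varepsilon$. Over $\mathcal U_\varepsilon$ it is at least an absolute constant, by Theorem 1.

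## 6 Supplemental Material

The Supplemental Material follows the references. Section S.1 contains five lemmas. Sections S.2, S.3 and S.4 prove Theorems 1, 2 and 3.

# Supplemental Material

## S.1 Some Lemmas Needed to Prove the Theorems

**Conventions.** We choose $\varepsilon_0$ so small that $\rho\le1$ and that $s\ge1/\varepsilon_0$ exceeds every absolute constant required below. We use two standard inequalities, valid for $r\ge2$. A polynomial $X$ of degree at most two in normal variables satisfies
$$(E|X|^r)^{1/r}\le r\,(EX^2)^{1/2}\tag{7}$$
(Janson, 1997, Chapter 5). Independent centered variables satisfy the Marcinkiewicz–Zygmund inequality
$$\Big(E\Big|\frac1n\sum_{i\le n} X_i\Big|^r\Big)^{1/r}\le C\sqrt{r/n}\,\max_i(E|X_i|^r)^{1/r}.\tag{8}$$

We also record some facts about the iterates. The block inversion formula gives $(3\kappa^2)^{-1}I\preceq\Gamma_*\preceq3\kappa I$. The rounding in Step 4 has Frobenius norm at most $\chi/2$. Hence $\Gamma_{t+1}$ is positive definite and $\|\Gamma_{t+1}-\Gamma^+\|\le2^{-T}\varepsilon$.

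Let $\mathcal G$ be the set of positive definite matrices with $(0,0)$ entry one whose entries are multiples of $2^{-2T}$ of absolute value at most $5\kappa$. Then $\Gamma_{t+1}\in\mathcal G$ and $\#\mathcal G\le2^{3s^4}$. Finally,
$$\Gamma_t\preceq2\Omega_t,\qquad \Omega_{t+1}\succeq\Omega_t/2,\qquad \Omega_t\succeq2^{-T}I.\tag{9}$$

**Lemma 1** *(i) The $T$ trimming steps together delete at most $\varepsilon n$ cases.*

*(ii) After each trimming step, $\varphi(i)^2\le\Lambda M[\varphi^2]$ and $a_B(i)\le\Lambda M[a_B]$ for all $i\in R$, $\varphi\in\mathcal F$ and $B$.*

**Proof.** (i) The matrix $2^{3T}\Omega_t$ has integer entries bounded by $2^{4T}$. By Cramer's rule, the $k=(p+1)^4\le s^4$ entries of $\psi_i$ are fractions whose numerators and denominators are at most $2^\beta$ in absolute value, where $1\le\beta\le Cs^3$.

Let $S_R=\sum_{i\in R}\psi_i\psi_i'$. Choose $R'\subset R$ so that the vectors $\psi_i$, $i\in R'$, form a basis of its range. Then $S_R\succeq S_{R'}$, and both matrices have the same range. The product of the nonzero eigenvalues of $S_{R'}$ is a Gram determinant. By the Cauchy–Binet formula it is at least $2^{-2k^2\beta}$. Each eigenvalue of $S_{R'}$ is at most $k^24^\beta$. Therefore every nonzero eigenvalue of $S_R$ is at least $\lambda=2^{-6k^2\beta}$, for every $R$.

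Case $i$ is deleted only if $\psi_i'S_R^{\dagger}\psi_i>\Lambda/n$, where $\dagger$ denotes the pseudoinverse. Its deletion multiplies $\det(S_R+\lambda I)$ by
$$1-\psi_i'(S_R+\lambda I)^{-1}\psi_i\le1-\tfrac12\psi_i'S_R^\dagger\psi_i\le e^{-\Lambda/(2n)}.$$
This determinant stays between $\lambda^k$ and $(nk4^\beta+1)^k$. So one trimming step deletes a fraction at most $C(k^3\beta+k\log n)/\Lambda\le Cs^{-4}$ of the $n$ cases. The total is at most $Cs^{-2}\le\varepsilon$.

(ii) The first inequality is the stopping rule. Since $0\le a_B\in\mathcal F$, it gives
$$(\max_R a_B)^2\le\Lambda M[a_B^2]\le\Lambda(\max_R a_B)M[a_B],$$
which proves the second. ∎

From now on let $d(i)=\|L_i(\Gamma_*-\Gamma)\|$.

**Lemma 2** *Suppose that $0\preceq\Gamma\preceq2\Omega$ and $\Gamma_{00}=\Omega_{00}=1$. Fix a case and its pattern, and suppose that its observed part has the normal law given by $\theta_0$. Let $\tau=C_1\ell^2$, with $C_1$ a large absolute constant. Then, for every $B$,*

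*(i) $E\xi_B=\langle L(\Gamma_*-\Gamma),LB\rangle$;*

*(ii) $|E\xi_B^2-v_B|\le C(d+d^2)a_B$ and $E\xi_B^2\le C(1+d)^2a_B$;*

*(iii) $E(\xi_B^2-\tau a_B)_+\le(\varepsilon+Cd^2)a_B$.*

**Proof.** Part (i) is immediate. For the rest we may assume that $S=LB$ has norm one. Put $A=L\Gamma$ and $A_*=L\Gamma_*$. Then $\|A\|_{\rm op}\le2$ and $\|A_*-A\|=d$.

The vector $\mathbf f=(\Omega^{(\mathbf u)})^{1/2}\mathbf e_0$ has norm one because $\Omega_{00}=1$. The normal vector $\mathbf y=(\Omega^{(\mathbf u)})^{-1/2}\tilde{\mathbf x}^{(\mathbf u)}$ has second moment $A_*$ and mean $\nu_*=A_*\mathbf f$. With $\nu=A\mathbf f$ we have
$$\|\nu\|\le2,\qquad\|\nu_*-\nu\|\le d,\qquad\|\nu_*\|^2\le\|A_*\|_{\rm op}\le2+d.$$

Writing $V=A_*-\nu_*\nu_*'$, the variance of $\mathbf y'S\mathbf y$ is $2\,\mathrm{tr}\{(VS)^2\}+4\nu_*'SVS\nu_*$. Consequently
$$E\xi_B^2=2\,\mathrm{tr}\{(A_*S)^2\}-2(\nu_*'S\nu_*)^2+\langle A_*-A,S\rangle^2,$$
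whereas $v_B=2\,\mathrm{tr}\{(AS)^2\}-2(\nu'S\nu)^2$. If $d\le1$, these expressions are bounded by $C$ and differ by at most $Cd$. If $d>1$, each term in them is at most $Cd^2$ in absolute value. This proves (ii).

If $d>1$, (iii) follows from (ii). If $d\le1$, (7) gives $\Pr(|\xi_B|>x)\le Ce^{-x/C}$. Then $E(\xi_B^2-\tau)_+\le\varepsilon$ for $C_1$ large enough. ∎

Let $P\in\mathcal U_\varepsilon(\theta_0,G)$ and condition on the patterns. By maximal coupling there are pairs $(\mathbf x_i^\circ,o_i)$, independent over $i$, with the following properties. The vector $\mathbf x_i^\circ$ has law $N_{\theta_0}^{(\mathbf u_i)}$. The indicator $o_i$ equals one with probability at most $\varepsilon$. The observed part of case $i$ is $\mathbf x_i^\circ$ whenever $o_i=0$. Let $Z_i^\circ$ and $\xi_B^\circ(i)$ be computed from $\mathbf x_i^\circ$, clipped and rounded in the same way as the data.

A *history* is a sequence $\Gamma_1,\dots,\Gamma_t$ in $\mathcal G$, with $0\le t<T$. Given the patterns, it determines $\Gamma=\Gamma_t$, $\Omega=\Omega_t$ and the set $R$ left by the trimming in iteration $t$. We call the history *good* if $\|d\|_4\le\rho$.

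**Lemma 3** *Let $C_0\ge5C_1+1$ be a sufficiently large absolute integer, and put $h_*=C_0(d+d^2+\varepsilon\ell^2)$. With probability at least $1-2\delta/3$, the following inequalities hold for all good histories, all $\varphi\in\mathcal F$ and all $B$:*
$$M[of]\le2\varepsilon M[f]\quad\text{for }f=\varphi^2\text{ and }f=a_B,\tag{10}$$
$$\big|M[\varphi\{\xi_B^\circ-\langle L(\Gamma_*-\Gamma),LB\rangle\}]\big|\le\varepsilon\|\varphi\|_2M[a_B]^{1/2},\tag{11}$$
$$\big|M[(\xi_B^\circ)^2]-M[v_B]\big|\le M[h_*a_B],\tag{12}$$
$$M[((\xi_B^\circ)^2-\tau a_B)_+]\le M[h_*a_B].\tag{13}$$

**Proof.** By homogeneity we may assume $\|\varphi\|_2\le1$ and $M[a_B]\le1$. After factoring out the directions that vanish on $R$, these are unit balls in Euclidean spaces of dimension at most $s^4$. Consider the five summands
$$o\varphi^2,\qquad oa_B,\qquad\varphi\xi_B^\circ,\qquad(\xi_B^\circ)^2,\qquad((\xi_B^\circ)^2-\tau a_B)_+ .$$
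By Lemma 2, it suffices to show that the average $M$ of each is uniformly within $\varepsilon$ of its expectation for unrounded data. We first ignore clipping and rounding.

Fix a good history and a pair $(\varphi,B)$. On $R$, Lemma 1 gives $\varphi^2\le\Lambda$ and $a_B\le\Lambda$. It also gives $d^4\le\Lambda$, because $d^2=a_{\Gamma_*-\Gamma}\in\mathcal F$. By Lemma 2(ii) and (7), each summand has $L_r$ norm at most $Cr^2\Lambda^{3/2}$. Apply (8) and Markov's inequality with $r=s^7$. Except with probability $5e^{-s^7}$, all five deviations are at most
$$Cr^{5/2}\Lambda^{3/2}n^{-1/2}=Cs^{-4}\le\varepsilon/4.$$
There are at most $T2^{3s^6}$ histories. For each, the product of the two balls has an $s^{-40}$-net with at most $e^{s^5}$ points. So the bound holds on all these nets with probability at least $1-\delta/3$.

Let $q_i$ be the squared Mahalanobis distance of $\mathbf x_i^\circ$ under $\theta_0$. It is chi-squared with at most $p$ degrees of freedom. By Markov's inequality, with probability at least $1-\delta/3$,
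$$n^{-1}\textstyle\sum_i(s+q_i)^2\le s^4.\tag{14}$$
This event does not depend on the history. We have
$$\|Z_i^\circ\|\le(2+d(i))(1+q_i)+2\sqrt{p+1}.$$
Hence, by Lemma 1(ii), the $i$th summands are Lipschitz in $(\varphi,B)$ with constant $C\Lambda^{3/2}(s+q_i)^2$. On (14), the averages and their expectations are Lipschitz with constant $s^{33}$. The deviations are therefore at most $\varepsilon/2$ on the whole balls.

Finally, on (14) no $\mathbf x_i^\circ$ is clipped, and the norms $\|Z_i^\circ\|$, $i\in R$, are bounded by a fixed power of $s$. By (9), rounding changes each $Z_i^\circ$ by at most $2^{-T}$. It thus changes each average by at most $s^C2^{-T}\le\varepsilon/2$. ∎

The next lemma is the main step. It is deterministic and makes no assumption on the values of the outliers.

**Lemma 4** *Consider a good history for which (10)–(13) hold. Then Step 2 is feasible. For every solution of Step 2, Step 3 is feasible, and every solution of Step 3 satisfies*
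$$M\big[\|L(\Gamma^+-\Gamma_*)\|^4\big]^{1/4}\le24\sqrt{\varepsilon\sigma}.$$

**Proof.** Since $M[1]\le1$ and $\|d\|_4\le\rho\le1$, we have $\|h_*\|_2\le\sigma$. By (10) and (12), the pair $(w,h)=(1-o,h_*)$ solves Step 2.

Now let $(w,h)$ be any solution. Put
$$\bar w=1-w(1-o),\qquad g_*=h+3h_*.$$
Then $\|g_*\|_2\le5\sigma$ and $g_*\ge\varepsilon$. Since $0\le\bar w\le(1-w)+o$, (2) and (10) give $M[\bar wf]\le5\varepsilon M[f]$ for $f=\varphi^2$ and $f=a_B$. Using (13) and $5\varepsilon\tau\le h_*$, we obtain
$$M[\bar w(\xi_B^\circ)^2]\le\tau M[\bar wa_B]+M[h_*a_B]\le2M[h_*a_B].\tag{15}$$
By (3), (12) and (15), the outliers that keep some weight satisfy
$$M[wo\,\xi_B^2]=M[w\xi_B^2]-M[(\xi_B^\circ)^2]+M[\bar w(\xi_B^\circ)^2]\le M[g_*a_B].\tag{16}$$

Write $w\xi_B=\xi_B^\circ-\bar w\xi_B^\circ+wo\,\xi_B$. Apply (11) to the first term and the Cauchy–Schwarz inequality to the other two. With (10), (15) and (16), this gives
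$$\begin{aligned}
\big|M[\varphi\langle wZ-L(\Gamma_*-\Gamma),LB\rangle]\big|
&\le\|\varphi\|_2\Big\{\varepsilon M[a_B]^{1/2}+(10\varepsilon M[h_*a_B])^{1/2}+(2\varepsilon M[g_*a_B])^{1/2}\Big\}\\
&\le4.3\,\|\varphi\|_2(\varepsilon M[g_*a_B])^{1/2}.
\end{aligned}\tag{17}$$
Hence $(\Gamma_*,g_*)$ solves Step 3.

Let $(\Gamma^+,g)$ be any solution of Step 3. Take $B=\Gamma^+-\Gamma_*$ and $\varphi=a_B\in\mathcal F$. The expressions inside the absolute values in (4) and (17) then differ by $M[a_B^2]$. Therefore
$$\|a_B\|_2^2\le5\sqrt\varepsilon\,\|a_B\|_2\big(M[ga_B]^{1/2}+M[g_*a_B]^{1/2}\big)\le5(\sqrt6+\sqrt5)\sqrt{\varepsilon\sigma}\,\|a_B\|_2^{3/2}.$$
Thus $\|a_B\|_2^{1/2}\le24\sqrt{\varepsilon\sigma}$, as claimed. ∎

The last lemma is used only for Theorem 3, and its notation is independent of the above. Consider a system of equations
$$\sum_{a\in I_e}\lambda_a=b_e,\tag{18}$$
indexed by $e$, with each $I_e$ nonempty. Replace each unknown $\lambda_a$ by four *shares* $t_{a,1},\dots,t_{a,4}$, and let $S_a$ denote their sum.

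For equation $e$, order $I_e$. List the first shares of its unknowns in that order, then the second shares, then the third, then the fourth. Call this list $t^e_1,\dots,t^e_{n_e}$, where $n_e=4\,\#I_e$. Introduce *links* $y_{e,1},\dots,y_{e,n_e}$, with $y_{e,0}=y_{e,n_e}$. Let $\mathbf z\in\mathbb R^V$ collect all shares and links. Define the *checks*
$$c_{e,j}(\mathbf z)=t^e_j+y_{e,j-1}-y_{e,j},\qquad1\le j\le n_e .$$
The *target* of $c_{e,j}$ is $b_e$ if $j=n_e$, and zero otherwise. Each check involves three variables, and distinct checks have distinct supports. Moreover,
$$\sum_jc_{e,j}=\sum_{a\in I_e}S_a.\tag{19}$$
Let $W$ be the subspace on which all checks and all $S_a$ vanish.

**Lemma 5** *(i) $W$ is the column space of a matrix $U$ with entries in $\{0,\pm1\}$ and at most $V$ columns, which can be constructed in polynomial time.*

*(ii) A nonzero linear form that vanishes on $W$ and involves at most three variables is a multiple of a check.*

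**Proof.** (i) For each $a$ and $r\le3$, take the column with $t_{a,r}=1$, $t_{a,r+1}=-1$, the other shares zero, and $y_{e,j}=t^e_1+\dots+t^e_j$. For each $e$, take also the indicator of its links. These columns lie in $W$. Given a vector in $W$, columns of the first kind can remove its shares. The links of each equation are then constant, so the columns span $W$.

(ii) Write the form as
$$f=\sum_{e,j}\gamma_{e,j}c_{e,j}+\sum_a\mu_aS_a.$$
The coefficient of $y_{e,j}$ is the jump $\gamma_{e,j+1}-\gamma_{e,j}$ of a cyclic sequence. By (19), constant sequences $\gamma_{e,\cdot}$ can be absorbed into the $\mu_a$. If all sequences were constant, $f$ would involve at least four shares.

A nonconstant cyclic sequence has at least two jumps. So exactly one equation $e$ has a nonconstant sequence, and $f$ involves at most one share. Such a share must belong to some $a\in I_e$, since otherwise all four shares of $a$ would have the same coefficient. If there is such a share, remove it by subtracting a multiple of the check of $e$ that contains it.

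The resulting form $f'$ has no shares and at most five links. Because it has no shares, its sequence equals $-\mu_a$ at every position occupied by a share of $a$. The sequence therefore consists of four repetitions of one block, and it has either no jumps or at least eight. Hence it has none, and $f'=0$. ∎

## S.2 Proof of Theorem 1 (Robustness and Computing Time of PBE)

We work on the event of Lemma 3.

**(i)** Let $L^t$ be the map $L$ in iteration $t$, and put
$$d_t(i)=\|L_i^t(\Gamma_t-\Gamma_*)\|,\qquad e_t(i)=\|L_i^t(\Gamma_{t+1}-\Gamma_*)\|.$$

We first show that every history reached by the algorithm is good. With $K=4p\kappa\varepsilon^{-2}$ we have
$$d_0^2\le2\kappa/K+p(2\kappa)^2/K^2\le\varepsilon^2,$$
so the initial history is good. Suppose that the history at time $t$ is good. Lemma 4 shows that both programs are feasible. By Lemma 4, (9) and the bound on $\|\Gamma_{t+1}-\Gamma^+\|$,
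$$\|e_t\|_4\le24\sqrt{\varepsilon\sigma}+\varepsilon\le\rho/2,\tag{20}$$
where we used $\varepsilon\sigma\le3\cdot10^4C_0^2\varepsilon^2\ell^2$. Since $\Omega_{t+1}\succeq\Omega_t/2$, we have $d_{t+1}\le2e_t$ for every case. Trimming can only decrease $\|\cdot\|_4$. So the next history is good.

Next we show that $\Omega_t$ comes down to the scale of $\Gamma_*$ on most patterns. From here on $R$ is the final retained set. By (20), $M[e_t]\le\rho/2$ for every $t$. Let $b_t(i)$ be the least $b$ with $\Omega_t^{(\mathbf u_i)}\preceq b\,\Gamma_*^{(\mathbf u_i)}$. On the pattern of case $i$ we have
$$-e_t\Omega_t\preceq\Gamma_{t+1}-\Gamma_*\preceq e_t\Omega_t.\tag{21}$$
It follows that $b_{t+1}\le(1+e_t)(1+b_t)/2$. Put $\bar b_t=\max(b_t,3)$. Considering separately $b_t>4$ and $b_t\le4$, we get
$$\log\bar b_{t+1}\le\log\bar b_t+e_t-\log(4/3)\,1\{b_t>4\}.$$
Also $\log\bar b_0\le\log(12p\kappa^3\varepsilon^{-2})\le3s$ and $\log\bar b_T\ge0$. Summing over $t$ and averaging gives
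$$\frac1T\sum_{t<T}M[1\{b_t>4\}]\le4\Big(\frac{3s}T+\frac\rho2\Big)\le12\varepsilon+2\rho .$$

By (21), a case with $b_t\le4$ and $e_t\le1/8$ passes the test (5). We have $M[1\{e_t>1/8\}]\le4\rho$, and at most $\varepsilon n$ cases are trimmed. So for some $t$, and hence for the selected one, the fraction of cases failing (5) is at most $13\varepsilon+6\rho\le7\rho$.

Fix the selected $t$ and a case that passes (5), with pattern $\mathbf u$. We claim that
$$\min\{1,D_{\mathbf u}(\hat\theta_n,\theta_0)\}\le48e_t.\tag{22}$$
We may assume $e_t\le1/16$. In the rest of this argument, all vectors and matrices are restricted to $\mathbf u$. By (5) and (21), $\Gamma_*\succeq\Omega_t/16$. Factor
$$\Gamma_*=FF',\qquad F=\begin{pmatrix}1&0\\ \mathbf m_0&\Sigma_0^{1/2}\end{pmatrix}.$$
Put $\mathbf a=\Sigma_0^{-1/2}(\hat{\mathbf m}_n-\mathbf m_0)$ and $S=\Sigma_0^{-1/2}\hat\Sigma_n\Sigma_0^{-1/2}$. Then
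$$F^{-1}(\Gamma_{t+1}-\Gamma_*)(F^{-1})'=\begin{pmatrix}0&\mathbf a'\\ \mathbf a&S-I+\mathbf a\mathbf a'\end{pmatrix}$$
has norm $r\le16e_t\le1$. Hence $\|\mathbf a\|\le r$ and $\|S-I\|\le r+r^2\le2r$, which proves (22). Consequently
$$\frac1n\sum_{i=1}^n\min\{1,D_{\mathbf u_i}(\hat\theta_n,\theta_0)\}\le7\rho+\varepsilon+24\rho\le32\rho .$$

The matrix $\Gamma(\hat\theta_n)$ lies in the fixed set $\mathcal G$. By Hoeffding's inequality, the above average is within $\varepsilon$ of $D_G$ for all members of $\mathcal G$, except with probability $2\cdot2^{3s^4}e^{-2n\varepsilon^2}\le\delta/3$. Thus $D_G(\hat\theta_n,\theta_0)\le33\rho$ with probability at least $1-\delta$, proving (i).

**(ii)** The square roots in $L_i$ cancel in every inner product and trace used by the algorithm. So all coefficients are rational numbers of polynomial length. Trimming and the test (5) require only exact linear algebra.

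Conditions (2) and (3) are linear matrix inequalities in $(w,h)$. Let $Q(\varphi,B)$ be the bilinear form inside the absolute value in (4). By rescaling $\varphi$, condition (4) is equivalent to
$$2Q(\varphi,B)\le25\varepsilon M[\varphi^2]+M[ga_B]\quad\text{for all }\varphi,B.$$
This is a linear matrix inequality in $(\Gamma^+,g)$. Both feasible sets are therefore convex, lie in balls of radius $2^{CT}$, and have polynomial time separation oracles.

Both sets also contain a cube of side $2^{-CT}$. For Step 2, note that clipping and (9) give $\max_i\|Z_i\|\le2^{CT}$. Every pair with $h_*+\sigma/2\le h\le h_*+\sigma$, $0\le w\le1$ and
$$\max_i|w_i-(1-o_i)|\le\min\Big\{\varepsilon,\ \frac{\sigma}{2(1+\max_i\|Z_i\|^2)}\Big\}$$
is feasible, by (10) and (12).

For Step 3, take $g_*\le g\le g_*+\sigma$, $\Gamma^+_{00}=1$ and $\|\Gamma^+-\Gamma_*\|\le2^{-T}\varepsilon/2$. Then $0\preceq\Gamma^+\preceq4\kappa I$. Replacing $\Gamma_*$ by $\Gamma^+$ raises the constant $4.3$ in (17) by at most $0.5$, so (4) holds.

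For a convex set with such inner and outer bounds and a polynomial time separation oracle, the ellipsoid method finds a feasible point in polynomial time (Grötschel, Lovász and Schrijver, 1988, Chapter 3). There are $2T$ programs, and (ii) follows. ∎

## S.3 Proof of Theorem 2 (Exhaustive Search)

By (1), there is a finite set $\Theta'\subset\Theta(\kappa)$, with $\log\#\Theta'\le Cp^2\log(p\kappa/\varepsilon)$, such that every $\theta_0\in\Theta(\kappa)$ has some $\theta_1\in\Theta'$ with $\mathrm{TV}(N_{\theta_0},N_{\theta_1})\le\varepsilon$.

For $\theta,\theta'\in\Theta'$, let $S_{\theta\theta'}(\mathbf u)$ be the set where the density of $N_\theta^{(\mathbf u)}$ exceeds that of $N_{\theta'}^{(\mathbf u)}$. For each such family $S$ and each $\theta\in\Theta'$ put
$$\hat F(S)=\frac1n\sum_i1\{\mathbf x_i^{(\mathbf u_i)}\in S(\mathbf u_i)\},\qquad F_\theta(S)=\frac1n\sum_iN_\theta^{(\mathbf u_i)}(S(\mathbf u_i)).$$
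Let $\hat\theta_n$ minimize $\max_S|\hat F(S)-F_\theta(S)|$ over $\Theta'$.

By Hoeffding's inequality, with probability at least $1-\delta$ all these averages are within $\varepsilon$ of their means. The criterion at $\theta_1$ is then at most $4\varepsilon$. Hence $|F_{\hat\theta_n}(S)-F_{\theta_1}(S)|\le8\varepsilon$ for all $S$. Taking $S=S_{\hat\theta_n\theta_1}$ gives
$$E_G\,\mathrm{TV}(N_{\hat\theta_n}^{(\mathbf u)},N_{\theta_1}^{(\mathbf u)})\le10\varepsilon.$$
The triangle inequality and (1) complete the proof. ∎

## S.4 Proof of Theorem 3 (NP-Hardness)

We use the following theorem of Bellare et al. (1993), in the form given by Arora et al. (1997). For every constant $A>1$, given a set system and an integer $K\ge1$, it is NP-hard to distinguish between two cases:

- (YES) some $K$ sets cover every element exactly once;
- (NO) every cover uses at least $AK$ sets.

Fix $A$ with $\exp\{-(A-1)\varepsilon/16\}<\eta$. We may assume that every element lies in some set, that $K$ is at most the number of sets, and that the instance is larger than any given constant.

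Take one unknown $\lambda_a$ for each set $a$. Form the system (18) with one equation $\lambda_a=0$ for each set, and one equation $\sum_{a\ni x}\lambda_a=1$ for each element $x$. Construct the $V$ variables, the checks and the matrix $U$ of Lemma 5.

In the YES case, let $\lambda$ be the indicator of an exact cover by $K$ sets. Define $\mathbf z^0$ by $t_{a,1}=\lambda_a$, all other shares zero, $y_{e,0}=0$, and $y_{e,j}=t_1^e+\dots+t_j^e$ for $1\le j<n_e$. Then $\mathbf z^0\in\{0,1\}^V$, and exactly $K$ checks differ from their targets at $\mathbf z^0$. We call these checks *violated*.

**The normal model.** Let $k$ be the least integer with $\pi=(1-\alpha)^k\le V^{-4}$. Put
$$N=\lfloor\varepsilon/(4K\pi^3)\rfloor,\qquad p=NVk.$$
Since $\pi\ge(1-\alpha)V^{-4}$, the dimension $p$ is polynomial in $V$. For large $V$,
$$\varepsilon/8\le NK\pi^3\le\varepsilon/4.\tag{23}$$

Split the coordinates into blocks $\mathbf x_{j,v}\in\mathbb R^k$, one for each copy $j\le N$ and each variable $v\le V$. Let $Q$ be the matrix with columns $\mathbf e_r-\mathbf e_1$, $2\le r\le k$. Define
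$$\mathbf x_{j,v}=p^4z_v^0\,\mathbf e_1+p^7\big\{(U\mathbf g_j)_v\,\mathbf e_1+Q\zeta_{j,v}\big\}+\mathbf n_{j,v},$$
where the $\mathbf g_j$, $\zeta_{j,v}$ and $\mathbf n_{j,v}$ are independent standard normal vectors.

The scatter is $\Sigma_0=I+p^{14}FF'$, where $F$ has entries in $\{0,\pm1\}$ and at most $p$ columns. Thus $\theta_0$ has integer entries and lies in $\Theta(p^{17})$. The location $\mathbf m_0$ depends on the unknown cover, but $\Sigma_0$ does not.

**A law that can be simulated.** Given $\mathbf u$, call $v$ *visible* in copy $j$ if the whole block $\mathbf x_{j,v}$ is observed. Under $G_\alpha$ these events are independent and have probability $\pi$.

Let $Y_j$ be the set of variables visible in copy $j$. If $Y_j$ is the support of a check, let $\mathbf z^j$ equal the target of that check at its share, and zero elsewhere. Otherwise let $\mathbf z^j=\mathbf 0$. Let $\mathbf m(\mathbf u)$ have blocks $p^4z_v^j\mathbf e_1$, and define $P$ by
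$$\mathbf u\sim G_\alpha,\qquad P_{\mathbf u}=N\big(\mathbf m(\mathbf u)^{(\mathbf u)},\Sigma_0^{(\mathbf u)}\big).$$
This law is defined for every instance and does not involve the cover. We show that $P\in\mathcal V_\varepsilon(\theta_0,G_\alpha)$ in the YES case.

Call $\mathbf u$ *regular* if each $Y_j$ has at most three elements and is not the support of a violated check. By (23), the probability of an irregular pattern is at most
$$N(V^4\pi^4+K\pi^3)\le2NK\pi^3\le\varepsilon/2.$$

Fix a regular pattern and a copy $j$. Write $Y=Y_j$, and let $U_Y$ consist of the corresponding rows of $U$. By Lemma 5(ii), any nonzero form on $\mathbb R^Y$ that annihilates the range of $U_Y$ is a multiple of a check with support $Y$. That check is not violated, so it takes the same value at $\mathbf z^0$ and $\mathbf z^j$. Hence $(\mathbf z^0-\mathbf z^j)_Y$ lies in the range of $U_Y$. Its norm is at most $2$.

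The integer matrix $U_YU_Y'$ has order at most three and eigenvalues at most $3V$. The product of its nonzero eigenvalues is a positive integer, so each of them is at least $(3V)^{-2}$. There is therefore a vector $\mathbf g$ with $\|\mathbf g\|\le6V$ such that
$$\mathbf r=\mathbf z^0-\mathbf z^j-U\mathbf g$$
vanishes on $Y$. Moreover $\|\mathbf r\|\le7V^2$.

If $v\notin Y$, some coordinate of its block is missing. On the observed coordinates of that block, $\mathbf e_1$ then agrees either with zero or with the negative of a column of $Q$. So the remainder $r_v\mathbf e_1$ can be represented through $Q$ by a vector of norm at most $|r_v|$. Combining all copies, we obtain
$$(\mathbf m_0-\mathbf m(\mathbf u))^{(\mathbf u)}=p^4(F\mathbf h)^{(\mathbf u)},\qquad\|\mathbf h\|\le8V^2\sqrt N\le p^2 .$$

Thus $P_{\mathbf u}$ and $N_{\theta_0}^{(\mathbf u)}$ are images, under the same map, of two normal laws with identity covariance whose means differ by $p^{-3}\|\mathbf h\|\le1/p$. Their total variation distance is at most $1/p\le\varepsilon/2$. Together with the bound for irregular patterns, this proves $P\in\mathcal V_\varepsilon(\theta_0,G_\alpha)$.

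**Recovering a cover.** Given $\hat{\mathbf m}$, let $\hat{\mathbf z}^j$ be the vector of its block sums in copy $j$, divided by $p^4$. In the YES case, call a check $c$ *wrong* in copy $j$ if
$$|c(\hat{\mathbf z}^j)-c(\mathbf z^0)|>p^{-2}.$$

Suppose that the three variables of a wrong check $c$ are visible in its copy. Applying $c$ to the block sums gives a linear function of the observed entries. Its variance under $\Sigma_0$ is $3k$, because $c$ annihilates $U$ and the columns of $Q$ sum to zero. Its values at $\hat{\mathbf m}$ and $\mathbf m_0$ differ by more than $p^2$. The Mahalanobis error on this pattern therefore exceeds $p^2/\sqrt{3k}\ge p$.

Suppose that every copy has at least $(A-1)K$ wrong checks. Then, independently over $j$, the set $Y_j$ is the support of a wrong check with probability at least
$$(A-1)K\pi^3(1-\pi)^V\ge(A-1)K\pi^3/2.$$
By (23), the left side of (6) is then at most $\exp\{-(A-1)\varepsilon/16\}<\eta$. So (6) implies that some copy $j$ has fewer than $(A-1)K$ wrong checks.

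Say that an equation is *missed* in copy $j$ if one of its checks at $\hat{\mathbf z}^j$ differs from its target by more than $p^{-2}$. This can be decided without knowing the cover. A check with this property is wrong or violated. So fewer than $AK$ equations are missed in the copy just found.

Put $\hat\lambda_a=S_a(\hat{\mathbf z}^j)$. By (19), $\hat\lambda$ satisfies each equation that is not missed to within $Vp^{-2}$. Select every set $a$ whose equation $\lambda_a=0$ is missed. For every element whose equation is missed, select also one set containing it. Fewer than $AK$ sets are selected.

These sets form a cover. Indeed, if an element $x$ were uncovered, neither its equation nor the equation of any set containing it would be missed. This would give
$$1\le\Big|1-\sum_{a\ni x}\hat\lambda_a\Big|+\sum_{a\ni x}|\hat\lambda_a|\le(V+1)Vp^{-2}<1,$$
a contradiction.

**The reduction.** Given an instance, construct $\Sigma_0$ and run the assumed algorithm, with its polynomial time limit, on cases simulated from $P$. The algorithm reads only polynomially many digits. Their joint law can be simulated in polynomial time to within total variation $1/6$. Apply the selection rule to each copy, and accept if some copy gives a cover with fewer than $AK$ sets.

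A NO instance is never accepted. A YES instance is accepted with probability at least $2/3-1/6=1/2$. Hence NP = RP. ∎
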